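# Black-Box Sequential Adaptive Compressed Sensing for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the optimal adaptive sensing policy can be approximated when the signal has an arbitrary prior on $\mathbb R^n$ and the goal is recovery. Info-Greedy Sensing can need almost $n$ times the optimal number of measurements, and so can every non-adaptive design. We show that alternating Info-Greedy measurements with random projections reduces this factor to $O(n^{2/3})$, plus a logarithmic term at high SNR. The bound holds for every prior, with a constant-factor loss in accuracy at any fixed confidence. The algorithm needs only polynomially many posterior samples. We also show that the exponent $2/3$ is optimal among all policies that access the prior through polynomially many conditional samples. More precisely, we find the optimal factor, up to logarithms, as a function of the effective dimension of the problem.

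## I. Introduction

A sequential sensing system can use its past outcomes to choose its next measurement. Given a prior on the signal, the best choice solves a dynamic program over posterior distributions, which is rarely tractable. Practical systems therefore act greedily. The basic question is how much they lose.

For sparse and structured sparse signals, the value of adaptivity has been studied in detail [2]–[5]. For general priors, the usual approach is to maximize information. It underlies Bayesian compressive sensing [6] and is closely related to recent methods based on diffusion posterior samplers [7], [8]. Braun, Pokutta and Xie [1] formalized it as *Info-Greedy Sensing* and studied sparse, Gaussian and Gaussian mixture signals. They also recorded the view that quantitative error bounds for such algorithms are hard to obtain.

Known guarantees cover several special settings:

- Greedy design has been compared with optimal design for Gaussian priors [9], [10], where adaptivity gives no advantage.
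- For finite hypothesis classes, greedy rules have guarantees that depend on the logarithm of the class size or of the smallest prior mass, and sometimes on a separability parameter [11]–[13]. These quantities are not bounded in terms of $n$.
- Rules that separate pairs of posterior samples have been analyzed under a splitting condition [14].
- Jalal *et al.* [15] treat arbitrary priors and show that random projections need a number of measurements governed by a covering number. Their accuracy is tied to the noise level of a random projection, so they do not capture the gain from focusing sensing power adaptively.

In this work we compare with the optimal adaptive policy for an arbitrary prior, in terms of recovery error. Suppose that this policy reaches error $\varepsilon$ with $m$ measurements at noise level $\sigma$. Put
$$R=\frac{\varepsilon\sqrt m}{\sigma},\qquad \rho(n,R)=\min\Big\{\sqrt n+R^2,\ \frac nR\Big\}\le 2n^{2/3}.$$
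We show that (1) Info-Greedy Sensing interleaved with random projections reaches error $O(\varepsilon)$ with $O(\rho+\ln(2+R/m))\cdot m$ measurements; (2) no black-box policy improves on $\rho$ by more than a polylogarithmic factor; and (3) either ingredient alone can lose a factor $n/\mathrm{polylog}(n)$. To our knowledge, (1) is the first recovery guarantee against the optimal adaptive policy that is sublinear in $n$ for all priors.

Section II gives the model and the algorithm. Sections III and IV state the upper and lower bounds, Section V gives two examples, and Section VI concludes. The proofs are in the appendices.

We write $I$ for mutual information in nats, $\|\cdot\|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The *affinity* of two densities is $\int\sqrt{pq}$, and TV is total variation distance.

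## II. Formulation

The signal $x\in\mathbb R^n$ has a prior $\mu$ with finite second moment. We observe
$$y_i=a_i^\top x+w_i,\qquad \|a_i\|\le1,\qquad w_i\sim\mathcal N(0,\sigma^2)\text{ i.i.d.}$$
A *policy* chooses $a_i$ from the past, possibly at random, and finally outputs an estimate $\hat x$. Its *transcript* is the sequence of pairs $(a_i,y_i)$. As in [1], repeating a measurement amounts to raising its power. Since $\sigma>0$ is arbitrary, the number of measurements also represents total power.

**Definition II.1 (Benchmark).** The prior is *$(m,\varepsilon)$-recoverable* if some policy with $m$ measurements has $\mathbb E\|\hat x-x\|^2\le\varepsilon^2$.

The number $R$ acts as an effective dimension. For a Gaussian signal of rank $k$ with large eigenvalues, $\varepsilon^2\approx k^2\sigma^2/m$, so $R\approx k$.

For independent $x,x'\sim\nu$, define
$$J_\nu(a)=I(x;a^\top x+w),\qquad S_\nu(a)=\mathbb E\big[1-e^{-(a^\top(x-x'))^2/8\sigma^2}\big],\qquad S^*_\nu=\sup_{\|a\|\le1}S_\nu(a).$$
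The Info-Greedy measurement of [1] maximizes $J_\nu$ for the current posterior $\nu$. We need much less than exact maximization.

**Definition II.2 (Greedy rule).** A randomized rule $\nu\mapsto a$ is *greedy* for horizon $M$ if $\mathbb E J_\nu(a)\ge S_\nu^*/100-1/M$ for all $\nu$.

**Lemma II.3 (Greedy rules).** Any rule that maximizes $J_\nu$ within a factor of two is greedy. There is also a greedy rule that uses $O(nM^2)$ samples from $\nu$ and solves one convex program of polynomial size.

> **Algorithm 1: Interleaved Info-Greedy Sensing**
>
> **Require:** prior $\mu$, noise level $\sigma$, number of measurements $M$
> 1. For $i=1,\dots,M$: if $i$ is odd, draw $a_i$ uniformly from the unit sphere; if $i$ is even, apply a greedy rule to the current posterior. Measure and update the posterior.
> 2. Return a sample $\hat x$ from the final posterior.

**Definition II.4 (Black-box policy).** A *black-box policy* accesses $\mu$ only through an oracle. In one call it supplies any bounded measurable $\varphi\ge0$ with $\int\varphi\,d\mu>0$, and receives a fresh sample from $\varphi\mu/\int\varphi\,d\mu$. Its computation is unrestricted.

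Taking $\varphi$ to be a likelihood gives posterior samples, for real or hypothetical data. By Lemma II.3, Algorithm 1 can be run as a black-box policy with $O(nM^3)$ calls.

## III. Arbitrary Signal Models

### A. Mean square benchmark

**Theorem III.1 (Upper bound for arbitrary priors).** Let $\mu$ be $(m,\varepsilon)$-recoverable and let $0<\eta<1$. If
$$M\ge C\eta^{-2}\big(\rho(n,R)+\ln(2+R/m)\big)\,m,$$
then Algorithm 1 satisfies $\mathbb P[\|\hat x-x\|>C\varepsilon/\sqrt\eta]\le\eta$.

**Remark III.2.**

1. The algorithm does not need to know $m$, $\varepsilon$ or the benchmark policy.
2. The factor has three regimes:

| Effective dimension | $R\le n^{1/4}$ | $n^{1/4}\le R\le n^{1/3}$ | $n^{1/3}\le R\le n$ |
|---|---|---|---|
| Order of $\rho$ | $\sqrt n$ | $R^2$ | $n/R$ |

3. The proof compares two amounts of information. Let $M\approx\kappa m$. While the posterior is spread out, each greedy step gains order $1/m$ nats, or order $\kappa$ in total. After the random projections, further measurements can gain only about $n/\kappa+R\sqrt\kappa$ nats. So the posterior must concentrate once $\kappa\gg\sqrt n+R^2$. Once $\kappa\gg n/R$, the random projections suffice by themselves.

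### B. High-probability benchmark

The criterion in [1] is accuracy $\varepsilon$ with a prescribed probability. A two-stage variant competes with this weaker benchmark.

> **Algorithm 2: Localized Info-Greedy Sensing**
>
> **Require:** $\mu,\sigma,m,\varepsilon,\eta,M$
> 1. Set $\varepsilon_1=\max\{2\varepsilon,\sigma n^{1/3}/\sqrt m\}$ and $r=2\varepsilon_1/\sqrt\eta$.
> 2. Make $M$ random unit measurements and draw a posterior sample $z$. If $\varepsilon_1=2\varepsilon$, return $z$.
> 3. Condition the posterior on $\|x-z\|\le r$. Starting from this distribution, make $M$ greedy measurements and return a posterior sample.

**Theorem III.3 (High-probability benchmark).** Suppose that some policy with $m$ measurements has $\mathbb P[\|\hat x-x\|>\varepsilon]\le\eta$, where $0<\eta<1$. If $M\ge C\eta^{-3}(n^{2/3}+\ln(2+R/m))\,m$, then Algorithm 2 satisfies $\mathbb P[\|\hat x-x\|>C\varepsilon/\sqrt\eta]\le C\eta$.

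## IV. Black-Box Lower Bound

**Theorem IV.1 (Lower bound for all black-box policies).** Let $n\ge3$, $N\ge1$, $1\le R\le n$ and $\Lambda=\ln(nN)$. Assume $\rho(n,R)\ge C\Lambda^4$. There are $\sigma,m,\varepsilon$, with $\varepsilon\sqrt m/\sigma=R$ and $R\le m\le n^2$, for which the following holds.

For every black-box policy with at most $N$ calls and at most
$$c\,\rho(n,R)\,m/\Lambda^4$$
measurements, there is a finitely supported $(m,\varepsilon)$-recoverable prior on which
$$\mathbb P[\|\hat x-x\|\ge\Lambda\varepsilon]\ge3/4.$$
The benchmark policy for this prior also has error at most $\varepsilon$ with probability at least $1-1/n$.

**Remark IV.2.**

1. For polynomial $N$, this matches Theorem III.1 in all three regimes up to $O(\ln^4n)$. At $R=n^{1/3}$ it also matches Theorem III.3.
2. For fixed $\delta<1/6$, even $\exp(n^\delta)$ calls leave a factor of order $n^{2/3-4\delta}$.
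3. The theorem covers lookahead, tree search and policies trained by simulation, as long as they use the prior through the oracle. It does not cover policies given an explicit description of the prior.

## V. Examples

Neither half of Algorithm 1 can be dropped.

**Proposition V.1 (Each ingredient alone).** For large $n$ and $\sigma^2=n$, there are $(m,\varepsilon)$-recoverable priors of the following two kinds.

1. A Gaussian mixture on which exact Info-Greedy Sensing, with $cmn/\ln^3n$ measurements and any estimator, has error at least $c\varepsilon\ln n$ with probability $1-o(1)$.
2. A prior on which every non-adaptive policy with $cmn/\ln^2n$ measurements has error at least $\varepsilon\sqrt n$ with probability at least $1/3$.

In the first example, Info-Greedy Sensing keeps measuring a Gaussian component that is informative but contributes little to the error. In the second, a few coordinates specify which other coordinate must be measured.

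## VI. Conclusion

For arbitrary priors, the worst-case cost of replacing optimal planning by black-box access is a factor $n^{2/3}$, up to logarithms. Info-Greedy Sensing attains it once half of its measurements are made at random. Our guarantees are in probability and lose a constant factor in accuracy. We leave open a mean square guarantee and the exact logarithmic factors.

## Appendix A: General Performance Bounds

In this appendix we rescale so that $\sigma=1$. The first lemma uses the classical analysis of online gradient descent [16].

**Lemma A.1 (Information in a ball).** If $\mathbb E\|x-z\|^2\le r^2$ for a fixed $z$, the transcript $H$ of any policy with $m$ measurements satisfies
$$I(x;H)\le m\ln(1+r/\sqrt m)\le r\sqrt m.$$

*Proof.* Assume $r>0$ and let $\theta=\min\{1,r/\sqrt m\}$. Define $z_0=z$, $z_i=z_{i-1}+\theta(y_i-a_i^\top z_{i-1})a_i$, and $e_i=a_i^\top(x-z_{i-1})$. Expanding the square gives
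$$\mathbb E\|x-z_i\|^2\le\mathbb E\|x-z_{i-1}\|^2-\theta\,\mathbb Ee_i^2+\theta^2.$$
Hence $\sum_i\mathbb Ee_i^2\le r^2/\theta+\theta m$. By the chain rule, the Gaussian maximum entropy bound and concavity,
$$I(x;H)\le\frac12\sum_i\ln(1+\mathbb Ee_i^2)\le\frac m2\ln\Big(1+\frac{r^2}{\theta m}+\theta\Big)\le m\ln(1+r/\sqrt m).\qquad\blacksquare$$

**Lemma A.2 (Posterior sampling, cf. [15]).** If some estimator based on the data has error greater than $r$ with probability at most $p$, then a posterior sample has error greater than $2r$ with probability at most $2p$.

*Proof.* The sample and the signal have the same joint law with the estimator. Apply the triangle inequality. ∎

The next proof compares every signal with one reference model, a technique used in [17].

**Lemma A.3 (An informative measurement exists).** Fix a policy with $m$ measurements. Let $G$ be the set of signals on which it has error at most $\delta$ with probability at least $2/3$. For every $\nu$ and independent $x,x'\sim\nu$,
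$$\mathbb P[x,x'\in G,\ \|x-x'\|>2\delta]\lesssim mS^*_\nu.$$

*Proof.* Let $P_x$ be the law of the transcript given $x$. Let $Q$ be its law when each outcome is drawn afresh from $q_{a_i}=\int\mathcal N(a_i^\top x',1)\,\nu(dx')$.

Let $b_i$ be the affinity of $\mathcal N(a_i^\top x,1)$ and $q_{a_i}$, and put $D(x)=\mathbb E_Q\sum_i(1-b_i)$. Affinity is concave in each argument, and two unit-variance Gaussians whose means differ by $u$ have affinity $e^{-u^2/8}$. Since $Q$ does not depend on $x$, we get $\int D\,d\nu\le mS_\nu^*$.

Fix $x$, and let $s\in\{0,\dots,m\}$ be the largest index with $\sum_{i\le s}(1-b_i)\le1/288$. The event $\{i\le s\}$ is determined before $y_i$ is drawn. Let $Q_x$ generate outcomes from $x$ up to time $s$ and from $q_{a_i}$ afterwards.

The variable $\sqrt{dQ_x/dQ}\big/\prod_{i\le s}b_i$ has $Q$-mean one, and $\prod_{i\le s}b_i\ge1-1/288$. So $Q_x$ and $Q$ have affinity at least $1-1/288$, which gives $\mathrm{TV}(Q_x,Q)\le1/12$. The measures $P_x$ and $Q_x$ agree on $\{s=m\}$. Therefore
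$$\mathrm{TV}(P_x,Q)\le\tfrac1{12}+Q[s<m]\le\tfrac1{12}+288D(x).$$

If $x,x'\in G$ are more than $2\delta$ apart, then $\mathrm{TV}(P_x,P_{x'})\ge1/3$. One of the two laws is then at distance at least $1/6$ from $Q$, and its signal has $D\ge1/3456$. Markov's inequality finishes the proof. ∎

**Definition A.4 (Description).** A channel $x\mapsto Z$, defined on a set of full prior measure, is an *$(m,\varepsilon)$-description* if:

1. $\mathbb E\|x-\hat x(Z)\|^2\le\varepsilon^2$ for some function $\hat x$;
2. every input law supported in a ball of radius $r$ satisfies $I(x;Z)\le A+m\ln(1+r/\sqrt m)$, where $A=2+2m\ln(1+R/m)$ and $R=\varepsilon\sqrt m$.

By Lemma A.1, the transcript of the benchmark in Definition II.1 is such a description. The next lemma bounds the distance to a posterior sample in terms of itself. Posterior replicas are used for a different information bound in [18].

**Lemma A.5 (Random projections localize).** Let $Z$ be an $(m,\varepsilon)$-description. Let $Y$ consist of $\kappa m$ random unit measurements, independent of $Z$ given $x$, where $\kappa\ge8$.

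(a) $I(x;Z\mid Y)\lesssim1+n/\kappa+R+R^2/n$.

(b) If $R\ge1$ and $\kappa\ge C\eta^{-1}(n/R+\ln(2+R/m))$, some estimator based on $Y$ has error greater than $\varepsilon/\sqrt\eta$ with probability $O(\eta)$.

*Proof.* By adding noise, we may raise the noise variance in $Y$ to any $\tau\ge1$. Let $x'$ be a posterior sample given these data, and put
$$\lambda=\ln\Big(1+\frac{\|x-x'\|^2}{4n\tau}\Big),\qquad\ell=\mathbb E\lambda<\infty.$$

*Step 1: the information in $Z$.* Take any input law and any point $z$. Put $u=\sqrt m\|x-z\|$, and let $j\ge0$ be the least integer with $u\le2^j$. Then $2^j\le1+2u\le(1+u/m)^{2m}$. So the entropy of $j$ is at most
$$\mathbb E(j+1)\ln2\le1+2m\,\mathbb E\ln(1+u/m).$$
Property 2 gives
$$I(x;Z\mid j)\le A+m\,\mathbb E\ln(1+2^j/m)\le A+1+2m\,\mathbb E\ln(1+u/m).$$
Hence $I(x;Z)\le2A+4m\,\mathbb E\ln(1+\|x-z\|/\sqrt m)$.

Apply this conditionally on $x'$, with $z=x'$. Since $\|x-x'\|^2\le4n\tau\lambda e^\lambda$, Jensen's inequality yields
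$$I(x;Z\mid x')\le2A+2m\ell+4m\ln\big(1+2\sqrt{n\tau\ell/m}\big).\tag{1}$$

*Step 2: the information in $Y$.* Let $p_x$ be the density of $Y$ given $x$, and $h$ its density given $(x,x')$. The joint law is symmetric in $x$ and $x'$. Thus
$$I(x;Y\mid x')=\tfrac12\mathbb E\big[\mathrm{KL}(h\|p_x)+\mathrm{KL}(h\|p_{x'})\big]\ge-\mathbb E\ln\int\sqrt{p_xp_{x'}},$$
by Jensen's inequality.

For one measurement, the affinity is $\mathbb E_a\exp(-(a^\top(x-x'))^2/8\tau)$. By convexity in $\|a\|^2$, replacing the uniform $a$ by $\mathcal N(0,I_n/n)$ can only increase it, and the Gaussian value is $e^{-\lambda/2}$. So $I(x;Y\mid x')\ge\kappa m\ell/2$.

*Step 3: comparison.* Since $x'$ is generated from $Y$,
$$I(x;Y\mid x')\le I(x;Z\mid x')+I(x;Y,x'\mid Z)=I(x;Z\mid x')+I(x;Y\mid Z).$$
Also $I(x;Y\mid Z)\le\mathbb E\,\mathrm{KL}(p_x\|p_{\hat x(Z)})\le\kappa m\varepsilon^2/(2n\tau)$. With (1) and $\kappa\ge8$, this gives
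$$\ell\le\frac{8A}{\kappa m}+\frac{16}\kappa\ln\big(1+2\sqrt{n\tau\ell/m}\big)+\frac{2\varepsilon^2}{n\tau}.\tag{2}$$

For (a), take $\tau=1$ and $s=\sqrt{mn\ell}$. Then (2) implies $s^2\le8An/\kappa+32ns/\kappa+2R^2$. As $A\le2+2R$, we obtain
$$s\lesssim1+R+n/\kappa.\tag{3}$$
Data processing gives
$$I(x;Z\mid Y)=I(x;Z)-I(Y;Z)\le I(x;Z)-I(x';Z)=I(x;Z\mid x').$$
By (1), this is at most $2A+2s^2/n+8s$. Now (a) follows from (3).

For (b), first let $\varepsilon^2\le\eta n$ and take $\tau=1$. By (3), $\ell\lesssim\varepsilon^2/n$. An error above $\varepsilon/\sqrt\eta$ forces $\lambda\ge\varepsilon^2/(8n\eta)$, which has probability $O(\eta)$.

If $\varepsilon^2>\eta n$, take $\tau=\varepsilon^2/(\eta n)$. The logarithm in (2) is at most $\ln(1+2R/m)+1+\ell/\eta$, so (2) gives $\ell\lesssim\eta$. An error above $\varepsilon/\sqrt\eta$ forces $\lambda\ge\ln(5/4)$, which again has probability $O(\eta)$. ∎

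## Appendix B: Derivation of the Hard Prior

The signal has two blocks. The first is a codeword, and a few secret coordinates of it determine a key. The second encodes a path in a tree selected by the key. The path is cheap to follow once the key is known. The tree ensemble is the Gaussian branching random walk, as in [19].

**Parameters.** Assume the hypotheses of Theorem IV.1. For a large constant $C_1$, set
$$\sigma^2=n,\qquad T_0=\lceil C_1\Lambda^2\rceil,\qquad m=nT_0,\qquad\varepsilon=R/\sqrt{T_0}.$$
If $R\le n^{1/4}$, let $k=d=\lceil\sqrt n\rceil$. Otherwise let $d=\lceil R\rceil$ and $k=\lfloor\min\{\varepsilon^2,n\}/2\rfloor$. Put $p=n-k$. In both cases
$$d\ge R\ge4\Lambda\varepsilon,\qquad T^*:=\min\{k,\ n/d,\ kn/d^2\}\ge c\rho/T_0.\tag{4}$$
We choose the constant in the hypothesis $\rho\ge C\Lambda^4$ after $C_1$. We may therefore assume that $n$, $k/\Lambda^2$ and $n/(d\Lambda^2)$ exceed any fixed constant. In particular, $p\ge n/2$ and $T_0\le n$.

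**The code.** By the Gilbert–Varshamov argument, there is $\mathcal C\subset\{\pm1\}^k$ with $\lceil e^{k/10}\rceil$ words and Hamming distance at least $k/4$. Indeed, a Hamming ball of that radius has relative volume at most $e^{-k/8}$.

**The forest.** Take $B=n^3$ complete binary trees of depth $d$, with an independent $\mathcal N(0,I_p)$ vector on every edge. For each $b\in[B]$ and $u\in\mathcal C$, choose an independent uniform leaf of tree $b$. Let $g_{b,u}$ be $d^{-1/2}$ times the sum of the vectors on the path to that leaf. Define
$$x_{b,u}=\big(u,\ (d/\sqrt p)\,g_{b,u}\big).$$
Each $g_{b,u}$ is standard Gaussian. By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$\|g_{b,u}\|\le3\sqrt n\quad\text{and}\quad\|x_{b,u}\|\le5n\qquad\text{for all }b,u.\tag{5}$$
The *reference prior* $\mu_0$ chooses $(b,u)$ uniformly.

**The key.** Let $S$ be a list of $L=\lceil100\Lambda\rceil$ independent uniform indices in $[k]$. Let $F:\{\pm1\}^L\to[B]$ be a uniformly random function, and put $\mathrm{key}(u)=F(u_S)$.

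The *hard prior* $\mu$ chooses $u$ uniformly. It sets $b=\mathrm{key}(u)$ with probability $1-n^{-4}$, and otherwise chooses $b$ uniformly. Thus
$$\frac{d\mu}{d\mu_0}=n^{-4}+(1-n^{-4})B\,\mathbf 1\{b=\mathrm{key}(u)\}\in[n^{-4},n^3].\tag{6}$$

**Lemma B.1 (Recovery with the key).** With probability at least $0.98$ over the forest, $S$ and $F$, some policy with $m$ measurements has mean square error at most $\varepsilon^2$ under $\mu$, and error at most $\varepsilon$ with probability at least $1-1/n$.

*Proof.* Measure each coordinate in $S$ a total of $\lceil Cn\ln n\rceil$ times and compute the key. Then descend the corresponding tree.

At a node with child edge vectors $v_0,v_1$, measure $\lceil Cn\ln n/d\rceil$ times in the direction of $v_0-v_1$. Subtract the contribution of the known edges from the average outcome, and choose the child whose predicted value is nearer. The total number of measurements is at most $m$.

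Consider the test at a node of the true path, averaging over the forest. Except with probability $e^{-cp}$, we have $\|v_0-v_1\|\ge\sqrt p$, so the two predicted values differ by at least $\sqrt d$. The deeper edges and the averaged noise add an independent centered Gaussian of variance at most
$$\frac{d^2}p+\frac d{C\ln n}\le\frac d{50\ln n}.$$
Each test therefore fails with probability at most $n^{-5}$. The same holds for each coordinate reading.

If $R>n^{1/4}$, estimate the first block by zero, at a squared cost $k\le\varepsilon^2/2$. Otherwise recover $u$ from the leaf. Another word shares that leaf with probability at most $|\mathcal C|2^{-d}$. Finally, project the estimate onto the ball of radius $5n$.

The average failure probability, including the event $b\ne\mathrm{key}(u)$, is at most $4n^{-4}$. By Markov's inequality, with probability at least $0.98$ the instance satisfies (5) and has failure probability at most $400n^{-4}$. Its mean square error is then at most $\varepsilon^2/2+O(n^{-2})\le\varepsilon^2$, because $\varepsilon^2\ge1/n$. ∎

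**Lemma B.2 (No recovery without the key).** With probability $1-o(1)$ over the forest, the following holds under $\mu_0$. Let a policy know the forest, make $M\le c_0nT^*$ measurements, and output an estimate $\hat x$ and a list $\mathcal L\subset\mathcal C$ with $|\mathcal L|\le e^{k/40}$. Then
$$\mathbb P[\|\hat x-x\|\ge d/4\text{ and }u\notin\mathcal L]\ge0.9.$$
Here $c_0$ is a small absolute constant.

*Proof.* We may assume that the policy is deterministic. Give it the outcomes for the two blocks separately, with independent noises of variance $n/2$. Their sum is the original outcome. Put $T=M/n$ and $t=4Td^2/n$, so that $t\le4c_0\min\{d,k\}$.

*Step 1: a Gaussian comparison model.* Let $\bar{\mathbb P}$ denote the model in which $u$ is uniform on $\mathcal C$ and $g\sim\mathcal N(0,I_p)$ is independent of it. The posterior density relative to this prior factorizes as $f_1(u)f_2(g)$. Here

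- $f_1(u)\propto\exp(\theta^\top u-u^\top Q_1u/2)$, with $Q_1\succeq0$ and $\operatorname{tr}Q_1\le2T$;
- $f_2$ is the density of $\mathcal N(\xi,(I+Q_2)^{-1})$ relative to $\mathcal N(0,I)$, with $Q_2\succeq0$ and $\operatorname{tr}Q_2\le t$.

Let $z$ be the policy's estimate of $g$, projected onto the ball of radius $3\sqrt n$. Under (5), projection can only reduce the error.

Call a tuple $(Q_1,\theta,Q_2,\xi,z)$ *admissible* if it satisfies the constraints above, $\|\theta\|\le n^2$ and $\|\xi\|^2\le100t$. We have $\bar{\mathbb E}\|\xi\|^2=p-\bar{\mathbb E}\operatorname{tr}(I+Q_2)^{-1}\le t$. Also $\theta-Q_1u$ is a sum of martingale differences with second moment at most $2T$. So the tuple is admissible with $\bar{\mathbb P}$-probability at least $0.98$.

Set $\tilde f_i=\min\{f_i,e^{k/40}\}$ and $\alpha=\operatorname{avg}_u\tilde f_1(u)\le1$. By Lemma A.1, applied conditionally on $g$, the information about $u$ satisfies $\bar{\mathbb E}\ln f_1(u)\le\sqrt{2kT}\le\sqrt{2c_0}\,k$. The negative part of $\ln f_1(u)$ has mean at most $1$. Markov's inequality gives
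$$\bar{\mathbb E}\alpha\ge\bar{\mathbb P}[f_1(u)\le e^{k/40}]\ge0.99.\tag{7}$$

*Step 2: one fixed tuple.* Fix an admissible tuple and let the forest be random. The variables
$$V_b=\operatorname{avg}_u\ \tilde f_1(u)\tilde f_2(g_{b,u})\,\mathbf 1\{\|g_{b,u}-z\|\ge\sqrt p/2\}$$
are nonnegative and i.i.d.

Work in an eigenbasis of $Q_2$, with eigenvalues $q_i$, and put $\gamma_i=q_i/(1+q_i)$. For standard Gaussian vectors $g,g'$ with correlation $\omega\in[0,1]$, Gaussian integration gives
$$\mathbb Ef_2(g)f_2(g')=\prod_i(1-\omega^2\gamma_i^2)^{-1/2}\exp\frac{\omega\xi_i^2}{1+\omega\gamma_i}\le e^{101\omega t}.\tag{8}$$
The inequality uses $(1-\omega^2\gamma_i^2)^{-1}\le(1-\omega\gamma_i)^{-1}\le1+\omega q_i$.

By (8) with $\omega=1$, the Gaussian posterior gives mass at most $e^{101t-k/40}=o(1)$ to $\{f_2>e^{k/40}\}$. At least $0.9p$ of its covariance eigenvalues are at least $1/1.1$. By Anderson's inequality, any ball of radius $\sqrt p/2$ then has posterior mass at most $\mathbb P[\chi^2_{\lceil0.9p\rceil}\le0.275p]=o(1)$. Therefore $\mathbb EV_b\ge\alpha-0.01$.

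For $u\ne u'$, the two paths share exactly $j$ edges with probability at most $2^{-j}$, and the correlation is then $j/d$. Treating the diagonal terms by truncation, (8) gives
$$\mathbb EV_b^2\le\sum_{j\ge0}2^{-j}e^{101tj/d}+\frac{e^{k/20}}{|\mathcal C|}\le7.$$
Nonnegative i.i.d. variables satisfy $\mathbb P[\operatorname{avg}_bV_b\le\mathbb EV_1-s]\le\exp(-Bs^2/2\mathbb EV_1^2)$ [20]. Hence $\operatorname{avg}_bV_b\ge\alpha-0.02$, except with probability $e^{-cn^3}$.

*Step 3: all tuples.* The admissible tuples form a convex set of dimension $O(n^2)$ and diameter $n^{O(1)}$. On this set, $\ln\tilde f_1(u)$ and $\ln\tilde f_2(g)$ are $n^{O(1)}$-Lipschitz in the tuple whenever $\|g\|\le3\sqrt n$. A net of mesh $n^{-C}$ has $e^{O(n^2\ln n)}$ points. By a union bound and (5), with probability $1-o(1)$ every admissible tuple satisfies
$$\operatorname{avg}_{b,u}\ \tilde f_1(u)\tilde f_2(g_{b,u})\,\mathbf 1\{\|g_{b,u}-z\|\ge\sqrt p/4\}\ge\alpha-0.03.\tag{9}$$
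This event does not depend on the policy. The terms with $u\in\mathcal L$ contribute at most $e^{k/20}|\mathcal L|/|\mathcal C|\le0.01$ to (9).

*Step 4: change of measure.* Given $(u,g)$, the law of the transcript has density $f_1(u)f_2(g)$ relative to its law under $\bar{\mathbb P}$. So under $\mu_0$, by (7) and (9),
$$\mathbb P[\|g_{b,u}-z\|\ge\sqrt p/4,\ u\notin\mathcal L]\ge\bar{\mathbb E}\big[(\alpha-0.04)\mathbf 1_{\rm admissible}\big]\ge0.9.$$
On this event the error in the second block is at least $d/4$. ∎

## Appendix C: Proofs

We take $\sigma=1$ in the first three proofs.

*Proof of Lemma II.3.* Let $p_x=\mathcal N(a^\top x,1)$ and $q=\int p_x\,d\nu$. Relative entropy dominates $\int(\sqrt p-\sqrt q)^2$. Hence
$$2S_\nu(a)=\mathbb E\int(\sqrt{p_x}-\sqrt{p_{x'}})^2\le4\,\mathbb E\int(\sqrt{p_x}-\sqrt q)^2\le4J_\nu(a).$$
This proves the first claim.

For the second, draw $CnM^2$ independent differences $v_j=x_j-x_j'$. Put $\psi(s)=1-e^{-s/8}$ and $\hat S(Q)=\operatorname{avg}_j\psi(v_j^\top Qv_j)$. Maximize this concave function over $Q\succeq0$, $\operatorname{tr}Q=1$, to accuracy $1/M$.

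Write the solution as $Q=\sum_i\lambda_iu_iu_i^\top$ with orthonormal $u_i$. Output the unit vector $a=\sum_i\pm\sqrt{\lambda_i}u_i$, with independent uniform signs. The Paley–Zygmund inequality gives $\mathbb P[(a^\top v)^2\ge v^\top Qv/2]\ge1/12$. So $\mathbb E_a\hat S(aa^\top)\ge\hat S(Q)/24$.

Each function $v\mapsto\psi((a^\top v)^2)$ is an average of indicators of sets $\{|a^\top v|>s\}$. These sets have VC dimension $O(n)$. The VC uniform convergence bound therefore gives $\mathbb E\sup_a|\hat S(aa^\top)-S_\nu(a)|\le1/M$. It follows that $\mathbb ES_\nu(a)\ge S_\nu^*/24-2/M$, and $J_\nu\ge S_\nu/2$ completes the proof. ∎

*Proof of Theorem III.1.* Put $M_0=\lfloor M/4\rfloor=\kappa m$. Let $H_1$ and $H_2$ be the transcripts of the first $2M_0$ steps and the next $2M_0$ steps. Let $Y$ be the random measurements in $H_1$. Let $Z$ be the transcript of a separate run of the benchmark on the same $x$.

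It suffices to find an estimator, based on the algorithm's data, whose error exceeds $2\varepsilon/\sqrt\eta$ with probability $O(\eta)$. Lemma A.2 and a rescaling of $\eta$ then give the theorem.

If $R\ge1$ and $\rho=n/R$, use Lemma A.5(b). Otherwise $\rho\ge(\sqrt n+R^2)/2$, so $\kappa\ge\eta^{-2}(\sqrt n+R^2)$. In this case write
$$I(x;H_2\mid H_1)\le I(x;Z\mid H_1)+I(x;H_2\mid H_1,Z).$$
The first term is at most $I(x;Z\mid Y)$, since $Y$ is part of $H_1$ and $Z$ is independent of $H_1$ given $x$. The second is at most $\varepsilon\sqrt{2M_0}$, by Lemma A.1 applied given $(H_1,Z)$ with center $\hat x(Z)$. Lemma A.5(a) now gives
$$I(x;H_2\mid H_1)\lesssim1+n/\kappa+R^2/n+R\sqrt\kappa.\tag{10}$$

Define $G$ as in Lemma A.3, for the benchmark and $\delta=\varepsilon/\sqrt\eta$. By Markov's inequality, $\mu(G^c)\le3\eta$. Let $\nu_i$ be the posterior before step $i$, and let $x_i'$ be a sample from it. Given the past, $x$ and $x_i'$ are independent draws from $\nu_i$, and both have marginal law $\mu$. At a greedy step, Lemma A.3 and Definition II.2 give
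$$\mathbb P[\|x-x_i'\|>2\delta]\le6\eta+Cm\big(\mathbb EJ_{\nu_i}(a_i)+1/M\big).$$
Average over the $M_0$ greedy steps in $H_2$. By the chain rule and (10), one of these steps has
$$\mathbb P[\|x-x_i'\|>2\delta]\le6\eta+C\Big(\frac1\kappa+\frac n{\kappa^2}+\frac{R^2}{n\kappa}+\frac R{\sqrt\kappa}\Big)\lesssim\eta.\qquad\blacksquare$$

*Proof of Theorem III.3.* We may assume that $\eta$ is small. Define $G$ as in Lemma A.3 with $\delta=\varepsilon$, so that $\mu(G^c)\le3\eta$. Take a maximal subset of $G$ with pairwise distances greater than $2\varepsilon$. For $x\in G$, let $Z$ be a nearest point of this net, so that $\|x-Z\|\le2\varepsilon$.

Suppose that a ball of radius $r'+2\varepsilon$ contains $K$ net points. The benchmark identifies a uniformly chosen one with probability at least $2/3$. Fano's inequality and Lemma A.1 give
$$\ln K\le\tfrac32\ln2+\tfrac32m\ln\Big(1+\frac{r'+2\varepsilon}{\sqrt m}\Big)\le2+3m\ln\Big(1+\frac Rm\Big)+4m\ln\Big(1+\frac{r'}{\sqrt{4m}}\Big).$$
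Thus $Z$ is a $(4m,\varepsilon_1)$-description for $\mu(\cdot\mid G)$. Its effective dimension lies between $2n^{1/3}$ and $4R+2n^{1/3}$.

Apply Lemma A.5(b) to this conditioned prior, and then Lemma A.2 to $\mu$. The event $E=\{\|x-z\|\le r\}$ has probability $1-O(\eta)$. If $\varepsilon_1=2\varepsilon$, we are done.

Otherwise condition on $E$. The distributions maintained in Step 3 are then the true posteriors, and $\mathbb P[x\notin G\mid E]\le6\eta$. By Lemma A.1, the greedy measurements gain at most $r\sqrt M$ nats. Averaging Lemma A.3 as in the previous proof, some step has
$$\mathbb P[\|x-x_i'\|>2\varepsilon\mid E]\le12\eta+Cm(r\sqrt M+1)/M\lesssim\eta,$$
because $r\sqrt m=2n^{1/3}/\sqrt\eta$. Lemma A.2 completes the proof. ∎

*Proof of Theorem IV.1.* Use the construction of Appendix B. By (4), the stated measurement budget is at most $c_0nT^*$ when $c$ is small. Fix a forest satisfying Lemma B.2 and reveal it to the policy.

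First we simulate the oracle. Given $\varphi$, propose $(b,u)$ from the normalized measure $\varphi\mu_0$, look up $\mathrm{key}(u)$, and accept with probability $n^{-3}\,d\mu/d\mu_0$. By (6), this is exact and uses at most $n^7$ look-ups per call in expectation. Abort and output zero after $N'=100Nn^7$ look-ups in total. This happens with probability at most $0.01$. Note that $N'\le e^{8\Lambda}\le e^{k/40}$.

Now run the truncated policy in two experiments:

- In experiment A, $S$ and $F$ are random, the signal is drawn from $\mu$, and look-ups return the true keys.
- In experiment B, the signal is drawn from $\mu_0$. Look-ups are answered by an independent uniformly random function $\mathcal C\to[B]$. The list $S$ is drawn independently and is not used.

Let $\mathcal L$ be the set of words looked up. Let $E$ be the event that the true word $u$ is not in $\mathcal L$ and that the words of $\mathcal L\cup\{u\}$ have distinct restrictions to $S$.

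Consider the record consisting of $S$, the signal, the policy's randomness, and all outcomes and look-up answers. Values of $F$ at distinct arguments are independent and uniform. So the laws of this record in A and B agree on $E$.

In B, the truncated policy is an ordinary randomized policy for $\mu_0$. By Lemma B.2, with probability at least $0.9$ its error is at least $d/4$ and $u\notin\mathcal L$. The list $S$ is independent of the rest of the record, and two distinct codewords agree on $S$ with probability at most $(3/4)^L$. Hence some pair agrees with probability at most $(N'+1)^2(3/4)^L\le0.01$.

It follows that the original policy has error at least $d/4\ge\Lambda\varepsilon$ with probability at least $0.88$, on average over $S$ and $F$. Averaging also over the forest leaves at least $0.87$. The conclusion of Lemma B.1 fails with probability at most $0.02$. So some instance satisfies that conclusion and has error probability at least $0.85>3/4$. ∎

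*Proof of Proposition V.1.* (1) Let $k=\lfloor n/\ln^2n\rfloor$, $p=n-k$ and $x=(u,v)$. Here $u\sim\mathcal N(0,I_k)$, and $v$ is independent and uniform on the $2p$ signed coordinate vectors of length $\sqrt{p/2}$.

Measuring each coordinate of $v$ a total of $\lceil C\ln n\rceil$ times identifies $v$, except with probability $n^{-2}$. So we may take $m=O(n\ln n)$ and $\varepsilon^2=k+1$.

Suppose that fewer than $kn$ measurements have been made, all supported on $u$. The posterior precision of $u$ is $I+Q$ with $\operatorname{tr}Q<k$. Its largest covariance eigenvalue $\lambda$ therefore exceeds $1/2$, while $v$ is still independent with covariance $I/2$.

The top eigenvector gains $\frac12\ln(1+\lambda/n)$ nats. Any $a$ with a nonzero second block has $\operatorname{Var}(a^\top x)<\lambda$ and gains strictly less. By induction, the first $kn$ Info-Greedy measurements ignore $v$. The error is then at least $\sqrt p/2$ with probability at least $1-1/(2p)$.

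(2) Choose $l$ with $n/4<2^l\le n/2$. Draw $j\in[2^l]$ and $s\in\{\pm1\}$ uniformly and independently. The signal consists of the encoding of $j$ in $\{\pm1\}^l$, followed by a block whose only nonzero entry is $s$, in position $j$.

Reading $j$ and then $s$ gives $\varepsilon^2=1/n$ with $m=O(n\ln^2n)$. Now take any $M\le n^2/100$ non-adaptive measurements. Even given $j$, the relative entropy between the two signs averages at most $8M/n^2\le0.08$. By Pinsker's inequality, every estimate of $s$ is wrong with probability at least $0.4$. Hence the recovery error is at least $1=\varepsilon\sqrt n$ with probability at least $0.4$. ∎
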